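# OPTIMAL NORMS AND OPTIMAL CONVERGENCE FACTORS FOR GALERKIN CLASSES OF SYMMETRIC INDEFINITE SYSTEMS WITH APPLICATIONS TO PARAMETER-ROBUST PRECONDITIONING

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a problem of distributed optimal control, Schöberl and Zulehner found norms which are linear combinations of the matrices of the problem and which are robust for every Galerkin space and every regularization parameter. We determine when a symmetric system has such norms and how good they can be. The setting is a class of nonsingular systems which is closed under direct sums and Galerkin restriction and which is compact or irreducible. Let $2\theta_*$ be the supremum of the arguments of the eigenvalues of $\mathcal K_2^{-1}\mathcal K_1$ over pairs of members, and let $\kappa_*=1/\cos\theta_*$. Then $\kappa_*$ is the infimum of the uniform condition number bounds over all preconditioners that depend superadditively on the system. If it is finite, it is approached by taking the diagonal blocks after one fixed change of variables. For classes defined by linear inequalities between the matrices, this change of variables is obtained from a semidefinite program whose size does not depend on the mesh.

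For iterative methods of span type that use approximate blocks of spectral quality $\gamma>1$, the optimal worst-case convergence factor over the class is $e^{-\tau}$, where $\sinh\tau=2\sqrt\gamma/((\gamma-1)\kappa_*)$. Applications to optimal control with variable weights and to the control of cooperative reaction-diffusion systems are given.

**Key words.** saddle point problems, parameter-robust preconditioners, Galerkin methods, lower complexity bounds, semidefinite programming, optimal control problems

**AMS subject classifications.** 65F08, 65F10, 65N30, 15A22

## 1. Introduction.

We are concerned with symmetric, in general indefinite, systems $\mathcal Ku=f$ obtained by Galerkin discretization of equations for several coupled fields. The standard case is

$$\mathcal K=\sum_{k=1}^r C_k\otimes S_k. \tag{1.1}$$

Here the small $n$-by-$n$ matrices $C_k$ describe the coupling of $n$ fields and contain the model parameters, and the $S_k$ are large stiffness or mass matrices. We say that a symmetric positive definite matrix $\mathcal P$ has the *bound* $\kappa$ for $\mathcal K$ if

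$$\|u\|_{\mathcal P}\le\|\mathcal Ku\|_{\mathcal P^{-1}}\le\kappa\,\|u\|_{\mathcal P}\quad\text{for all }u, \tag{1.2}$$

that is, if the eigenvalues of $\mathcal P^{-1}\mathcal K$ have moduli in $[1,\kappa]$. One would like $\kappa$ to be independent of the mesh and of the parameters.

A model result is due to Schöberl and Zulehner [15]. After elimination of the control, their optimality system and their norm read

$$\mathcal K=\begin{pmatrix}M&K\\K&-\nu^{-1}M\end{pmatrix},\qquad \mathcal P=\begin{pmatrix}M+\sqrt\nu K&0\\0&\nu^{-1}(M+\sqrt\nu K)\end{pmatrix}, \tag{1.3}$$

with a mass matrix $M$, a stiffness matrix $K$ and a regularization parameter $\nu$. Two features of this result matter here. The norm is linear in $K$ and $M$, so no fourth-order operator appears. Moreover, the estimates hold for every finite element space, provided that state and adjoint state use the same one.

Robust norms have since been found for many systems, see Mardal and Winther [10]. Zulehner [18] gave necessary and sufficient conditions for a given pair of norms to be robust for a 2-by-2 saddle point problem, and derived (1.3) by interpolation. Sogn and Zulehner [16] analyzed nested Schur complements for block tridiagonal systems. Hong, Kraus, Lymbery and Philo [6] gave a framework for fitting norms to perturbed saddle point problems. Piersanti et al. [13] used a constant change of variables in multiple-network poroelasticity. To our knowledge, these theories do not decide whether a given system has a norm with the two features above. Nor do they identify the best such norm, or say whether another method could succeed when there is none.

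We answer these questions by taking the second feature as the starting point. We consider a whole class of systems, closed under direct sums and Galerkin restriction, and attach to it a number $\kappa_*\in[1,\infty]$ which is defined by eigenvalues alone. For classes that are compact or irreducible, in the sense of Section 2, the results are as follows.

1. No superadditive construction of preconditioners has a uniform bound below $\kappa_*$. This covers sums, parallel sums and interpolation norms. Every bound above $\kappa_*$ is achieved by a preconditioner that is *linear* in $\mathcal K$ (Theorem 2.4).
2. If approximations of the blocks of quality $\gamma$ are available, the optimal worst-case convergence factor of span methods is an explicit function of $\gamma$ and $\kappa_*$ (Theorems 3.1 and 3.3). The number of steps grows like $\kappa_*\sqrt\gamma$, whereas the standard estimate for MINRES grows like $\kappa_*\gamma$.
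3. Consequently, a parameter-robust method of this kind exists if and only if parameter-robust linear norms exist (Corollary 3.4).
4. For systems (1.1) whose matrices satisfy given linear inequalities, $\kappa_*$ and the norm are computed by a small semidefinite program (Theorem 4.1).

Several tools come from elsewhere. Testing with $Tu$ in place of $u$ is known as T-coercivity, see [2]. Separation arguments which turn the invertibility of a pencil at all tuples of matrices into a positivity certificate are due to Klep, Pascoe and Volčič [8] and Volčič [17]. Lemma 2.2 is a version of this idea with a sharp angle and a general algebra. The use of the matrix sign function in Lemma 2.3 follows Cohen and Lewkowicz [3], and the certificate in Theorem 4.1 is of the type studied by Helton, Klep and McCullough [4]. Lower bounds from banded matrices go back to Nemirovsky and Yudin [11], see Salim et al. [14] for problems with constraints. The iteration in Section 3 uses a splitting into two definite parts, as does the method of Bai, Benzi and Chen [1], and its analysis is in the spirit of Hu and Lessard [7].

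Section 2 introduces Galerkin classes and determines their optimal preconditioners. Section 3 treats convergence factors. Section 4 specializes the theory to (1.1), and Section 5 discusses two problems from optimal control. Section 6 comments on the scope of the results.

For Hermitian matrices, $A\le B$ and $A<B$ refer to the usual order by definiteness, and $\|u\|_A^2=u^*Au$. Bilinear forms are identified with their matrices and are extended to complex vectors by $\mathcal K(u,v)=v^*\mathcal Ku$. For $0\le\theta<\pi/2$ we put

$$\Sigma_\theta=\{re^{i\psi}: r>0,\ |\psi|\le\theta\}.$$

We will use the following consequence of (1.2): if $\mathcal P$ has the bound $\kappa$ and $\mathcal P'\le\mathcal P\le\gamma\mathcal P'$, then $\mathcal P'$ has the bound $\gamma\kappa$.

## 2. Galerkin classes and their optimal preconditioners.

Let $\mathfrak A$ be a finite-dimensional real algebra with unit $I$. Its elements are the admissible changes of variables. A *problem* is a pair $(X,\mathcal K)$, where $X\ne\{0\}$ is a finite-dimensional real vector space on which $\mathfrak A$ acts, with $I$ acting as the identity, and $\mathcal K$ is a symmetric bilinear form on $X$.

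The algebra encodes the compatibility conditions between the discrete spaces. For (1.1) we take $\mathfrak A=\mathbb R^{n\times n}$, acting on $X=V^n$ by $T\otimes I$. The invariant subspaces are then the spaces $V_h^n$ with $V_h\subset V$. The condition $Y_h=Q_h\subset U_h$ of [15] is invariance under the 3-by-3 matrices which act on $(y,p,u)$ and vanish in the positions $(1,3)$ and $(2,3)$.

**Definition 2.1.** *A nonempty class $\mathfrak G$ of nonsingular problems is a Galerkin class if*

1. *it contains the direct sum of any two of its members, and*
2. *with $(X,\mathcal K)$ it contains $(X',E^T\mathcal KE)$ for every injective linear map $E:X'\to X$ that commutes with the action of $\mathfrak A$.*

For differential equations, the first operation corresponds to a disjoint union of domains and the second to a Galerkin method. Positive multiples of members are members. So is the sum of two members on the same space, being the restriction of their direct sum to the diagonal.

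We also need complex subspaces. If $W\neq\{0\}$ is an invariant complex subspace of the complexification of $X$, then $W$, regarded as a real space with the form $\operatorname{Re}\mathcal K$, is a member. Indeed, it is a restriction of $\mathcal K\oplus\mathcal K$.

We define

$$\theta_*=\tfrac12\sup\left\{|\arg\lambda| : \lambda\text{ is an eigenvalue of }\mathcal K_2^{-1}\mathcal K_1,\ (X,\mathcal K_1),(X,\mathcal K_2)\in\mathfrak G\right\},\qquad \kappa_*=\frac1{\cos\theta_*}.$$

No such eigenvalue lies in $(-\infty,0]$. After rescaling $\mathcal K_2$ and taking complex conjugates if necessary, every eigenvalue therefore gives a relation

$$\mathcal K_1u=e^{2i\vartheta}\mathcal K_2u,\qquad u\ne0,\quad 0\le\vartheta<\pi/2, \tag{2.1}$$

and $\theta_*$ is the supremum of these $\vartheta$.

An element $T\in\mathfrak A$ is called *$\theta$-sectorial* for a problem if

$$\mathcal K(u,Tu)\in\Sigma_\theta\quad\text{for all complex }u\ne0. \tag{2.2}$$

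If $T$ is $\theta$-sectorial for both problems in (2.1), then

$$e^{2i\vartheta}=\frac{\mathcal K_1(u,Tu)}{\mathcal K_2(u,Tu)},\quad\text{and hence}\quad\vartheta\le\theta. \tag{2.3}$$

The main step is a converse of this observation. A set of problems is called *compact* if their dimensions are bounded and, in each dimension and in suitable bases, the matrices of $\mathcal K$ and of a fixed basis of $\mathfrak A$ range over a compact set. Let $\theta_0\le\theta_*$ be defined like $\theta_*$, but using only spaces with $\dim X\le2\dim\mathfrak A$.

**Lemma 2.2.** *Let $\mathfrak F\subset\mathfrak G$ be a compact set and let $\theta_0<\theta<\pi/2$. Then some $T\in\mathfrak A$ is $\theta$-sectorial for all problems in $\mathfrak F$.*

*Proof.* Put $\varphi=\pi/2-\theta$. The linear functionals

$$T\mapsto\operatorname{Re}\left[e^{i\varphi}\mathcal K(u,Tu)\right],\qquad (X,\mathcal K)\in\mathfrak F,\quad u\text{ a complex unit vector},$$

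form a compact subset of the dual space of $\mathfrak A$. If its convex hull does not contain $0$, all of them are positive at some $T$. Replacing $u$ by $\bar u$ gives the same inequality with $-\varphi$, and the two inequalities imply (2.2).

Suppose that the convex hull contains $0$. Then there are finitely many members $(X_j,\mathcal K_j)$ and complex vectors $u_j\neq0$ with

$$\sum_j\left[e^{i\varphi}\mathcal K_j(u_j,Tu_j)+e^{-i\varphi}\mathcal K_j(\bar u_j,T\bar u_j)\right]=0\quad\text{for all }T\in\mathfrak A. \tag{2.4}$$

Choose $\theta'\in(\theta_0,\theta)$ and put $\varphi'=\pi/2-\theta'$. Since $0<\varphi<\varphi'<\pi/2$, we have $e^{i\varphi}=ae^{i\varphi'}+be^{-i\varphi'}$ with $a,b>0$. On $\bigoplus_j(X_j\oplus X_j)$ consider the members

$$\mathcal K_+=\bigoplus_j(a\mathcal K_j\oplus b\mathcal K_j),\qquad\mathcal K_-=\bigoplus_j(b\mathcal K_j\oplus a\mathcal K_j).$$

Let $w=(u_j,\bar u_j)_j$, and let $W$ be the complex span of $\{Tw:T\in\mathfrak A\}$. This space is invariant, contains $w$, and has real dimension at most $2\dim\mathfrak A$. By (2.4),

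$$e^{i\varphi'}\mathcal K_+(w,z)+e^{-i\varphi'}\mathcal K_-(w,z)=0\quad\text{for all }z\in W. \tag{2.5}$$

The two problems $(W,\operatorname{Re}\mathcal K_\pm)$ are members and thus nonsingular. Hence there is a complex linear map $G$ on $W$ with $\mathcal K_+(z,z')=\mathcal K_-(Gz,z')$. By (2.5), $Gw=e^{2i\theta'}w$. As a real linear map, $G$ equals $(\operatorname{Re}\mathcal K_-)^{-1}\operatorname{Re}\mathcal K_+$ and still has the eigenvalue $e^{2i\theta'}$. This contradicts $\theta'>\theta_0$. □

The symmetry of $\mathcal K$ allows us to replace $T$ by an involution without changing the angle.

**Lemma 2.3.** *Let $T\in\mathfrak A$ be $\theta$-sectorial for a set of problems, $\theta<\pi/2$. Then there is $J\in\mathfrak A$ with $J^2=I$ which is $\theta$-sectorial for the same problems. For each of them,*

$$\mathcal P_J(\mathcal K)=\tfrac12\left(J^T\mathcal K+\mathcal KJ\right) \tag{2.6}$$

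*is positive definite and has the bound $1/\cos\theta$.*

*Proof.* Let $s$ be the real Hermite interpolation polynomial, at the zeros of the minimal polynomial of $T$ in $\mathfrak A$, of the function that equals $1$ near the zeros with nonnegative real part and $-1$ near the others. Then $J=s(T)$ satisfies $J^2=I$.

Fix one of the problems. The linear maps on $X$ with property (2.2) are invertible and form a convex cone. This cone is closed under inversion, because for $v=Tu$ we have $\mathcal K(v,T^{-1}v)=\overline{\mathcal K(u,Tu)}$. Furthermore, $T$ has no eigenvalue on the imaginary axis, since $\operatorname{Re}\mathcal K(u,Tu)=0$ for a corresponding eigenvector. So $J$ acts on $X$ as

$$\operatorname{sign}(T)=\frac2\pi\int_0^\infty\left(T+t^2T^{-1}\right)^{-1}dt,$$

see [5, Chapter 5]. The integrand has property (2.2), and therefore so has $J$.

In a basis in which $J=\operatorname{diag}(I,-I)$, write

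$$\mathcal K=\begin{pmatrix}A&B^T\\B&-C\end{pmatrix}.\quad\text{Then}\quad J^T\mathcal K=\begin{pmatrix}A&B^T\\-B&C\end{pmatrix},\quad\mathcal P_J=\begin{pmatrix}A&0\\0&C\end{pmatrix}. \tag{2.7}$$

Property (2.2) says that $A>0$, $C>0$ and $\|\tilde B\|\le\tan\theta$, where $\tilde B=C^{-1/2}BA^{-1/2}$. The square of $\mathcal P_J^{-1/2}\mathcal K\mathcal P_J^{-1/2}$ is $\operatorname{diag}(I+\tilde B^T\tilde B,\ I+\tilde B\tilde B^T)$. Its eigenvalues lie in $[1,1/\cos^2\theta]$. □

To obtain one $J$ for the whole class we need one of two conditions.

- The class $\mathfrak G$ is *compact* if there is a compact set $\mathfrak F\subset\mathfrak G$ such that every member of dimension at most $2\dim\mathfrak A$ is isomorphic to a problem in $\mathfrak F$.
- The class $\mathfrak G$ is *irreducible* if there is no nonzero, noninvertible $T\in\mathfrak A$ such that, in every member, $Tu=0$ implies $\mathcal K(u,Tv)=0$ for all $v$.

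Examples of compact classes are given in Section 4. For (1.1), irreducibility means that no constant transformations of the equations and of the unknowns make all members block triangular.

A *superadditive rule* assigns a matrix $\mathcal P(\mathcal K)>0$ to every member so that

$$\mathcal P(\mathcal K_1+\mathcal K_2)\ge\mathcal P(\mathcal K_1)+\mathcal P(\mathcal K_2)$$

for members on the same space. The rule may depend on the space in any way. Linear rules such as (2.6) are superadditive. The property is preserved by sums, parallel sums and weighted geometric means [9], that is, by intersections, sums and interpolation of Hilbert spaces.

**Theorem 2.4.** *Let $\mathfrak G$ be a Galerkin class.*

1. *If a superadditive rule has the bound $\kappa$ for all members, then $\kappa\ge\kappa_*$.*
2. *If $\mathfrak G$ is compact, then $\kappa_*<\infty$. For every $\kappa=1/\cos\theta>\kappa_*$ there is an involution $J\in\mathfrak A$ which is $\theta$-sectorial for all members. In particular, $\mathcal P_J$ has the bound $\kappa$ for all members.*
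3. *If $\mathfrak G$ is irreducible and $\kappa_*<\infty$, such an involution exists for $\kappa=\kappa_*$.*
4. *In all cases $\theta_*=\theta_0$.*

*Proof.* For (1), take a relation (2.1). Put $f=\mathcal K_1u$, $\mathcal P_j=\mathcal P(\mathcal K_j)$ and $\mathcal P=\mathcal P(\mathcal K_1+\mathcal K_2)$. Then $\|f\|_{\mathcal P_j^{-1}}\le\kappa\|u\|_{\mathcal P_j}$ for $j=1,2$, and $(\mathcal K_1+\mathcal K_2)u=(1+e^{-2i\vartheta})f$. Since

$$\mathcal P^{-1}\le(\mathcal P_1+\mathcal P_2)^{-1}\le\tfrac14\left(\mathcal P_1^{-1}+\mathcal P_2^{-1}\right),$$

we obtain

$$\|u\|_{\mathcal P}^2\le4\cos^2\vartheta\,\|f\|_{\mathcal P^{-1}}^2\le\kappa^2\cos^2\vartheta\left(\|u\|_{\mathcal P_1}^2+\|u\|_{\mathcal P_2}^2\right)\le\kappa^2\cos^2\vartheta\,\|u\|_{\mathcal P}^2.$$

Thus $\kappa\ge1/\cos\vartheta$.

For (4) we may assume $\theta_0<\pi/2$. Apply Lemma 2.2 to the two problems in (2.1) and use (2.3).

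For (2), note that every complex vector $u$ lies in the complexification of the invariant subspace $\mathfrak A\operatorname{Re}u+\mathfrak A\operatorname{Im}u$, of dimension at most $2\dim\mathfrak A$. So an element that is $\theta$-sectorial for $\mathfrak F$ is $\theta$-sectorial for all members. By Lemmas 2.2 and 2.3 it remains to show that $\theta_*<\pi/2$.

Consider the functionals $T\mapsto\mathcal K(u,Tu)$ for problems in $\mathfrak F$ and real unit vectors $u$. If $0$ were in their convex hull, there would be a direct sum $\mathcal K$ of members and a real vector $w\neq0$ with $\mathcal K(w,Tw)=0$ for all $T$. The restriction of $\mathcal K$ to $\mathfrak Aw$ would be singular, which is excluded. Hence, for some $T$, the symmetric part of $T^T\mathcal K$ is positive definite on all of $\mathfrak F$. By compactness, this $T$ is $\theta$-sectorial for some $\theta<\pi/2$, and (2.3) gives $\theta_*\le\theta$.

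For (3), fix a norm on $\mathfrak A$. For each member and each $\theta\in(\theta_*,\pi/2)$, consider the compact set of all $T$ of norm one with $\mathcal K(u,Tu)\in\Sigma_\theta\cup\{0\}$ for all $u$. By Lemma 2.2, finitely many of these sets always intersect. So some $T$ belongs to all of them.

In any member, let $H$ and $N$ be the symmetric and the skew-symmetric part of $T^T\mathcal K$. Then $H\ge0$ and $\pm iN\le\tan\theta_*\,H$. Consequently,

$$u^*Hu=0\quad\text{implies}\quad Hu=Nu=0,\quad\text{and so}\quad T^T\mathcal Ku=0. \tag{2.8}$$

This applies in particular if $Tu=0$. By irreducibility, $T$ is invertible. Then $T^T\mathcal K$ is nonsingular, and (2.8) shows that $H>0$. Hence $T$ is $\theta_*$-sectorial for all members, and Lemma 2.3 completes the proof. □

By (2.7), one change of variables turns all members of a compact class into saddle point problems whose two diagonal blocks are definite on the whole space. For (1.1), part 4 says that $\kappa_*$ is determined by matrices $S_k$ of order at most $2n$.

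## 3. The optimal convergence factor with inexact blocks.

We now admit methods that need not be based on a superadditive rule, or on any norm.

Let $\gamma>1$. A member $(X,\hat{\mathcal K})$ is a *reference problem of quality $\gamma$* for $(X,\mathcal K)$ if $\mathcal K-\hat{\mathcal K}$ and $\gamma\hat{\mathcal K}-\mathcal K$ are members. For the class of all systems (1.3) with fixed $\nu$, this means $\hat K<K<\gamma\hat K$ and $\hat M<M<\gamma\hat M$.

A *reference operator* is a matrix assigned to each reference problem in such a way that direct sums of problems receive the direct sums of their matrices. Examples are the elements of $\mathfrak A$ and their transposes, $\mathcal P_J(\hat{\mathcal K})^{\pm1}$, and the exact inverse $\hat{\mathcal K}^{-1}$. A *reference norm* is the norm of a positive definite reference operator.

A *span method* starts from the vector $f$. At no cost, it may apply reference operators to available vectors and form linear combinations, with coefficients that may depend on the problem in any way. In one *round* it multiplies any finite number of available vectors by $\mathcal K$. This includes Krylov subspace methods and inner-outer iterations whose preconditioners are reference operators.

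Define

$$q(\gamma,\kappa)=e^{-\tau},\qquad\sinh\tau=\frac{2\sqrt\gamma}{(\gamma-1)\,\kappa}, \tag{3.1}$$

and $q(\gamma,\infty)=1$. For $\kappa=1$ this is the Chebyshev factor $(\sqrt\gamma-1)/(\sqrt\gamma+1)$. We write $c=(\gamma+1)/2$ and $d=(\gamma-1)/2$. For $\kappa=1/\cos\theta$ we then have

$$c^2=d^2+\gamma,\qquad d\sinh\tau=\sqrt\gamma\cos\theta. \tag{3.2}$$

**Theorem 3.1.** *Let $\mathfrak G$ be a Galerkin class, $\gamma>1$, $k\ge0$ and $\varepsilon<q(\gamma,\kappa_*)^{k+1}$. Then there are a member $\mathcal K$, a reference problem of quality $\gamma$ and a right-hand side $f=\mathcal Ku$ such that every vector $v$ produced by a span method in $k$ rounds satisfies $\|v-u\|>\varepsilon\|u\|$ in every reference norm.*

*Proof.* Choose a relation (2.1), on a space $X_0$ and with a vector $u_0$, such that $q=q(\gamma,1/\cos\vartheta)=e^{-\tau}$ satisfies $q^{k+1}>\varepsilon$. With $\varphi=\pi/2-\vartheta$ the relation reads

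$$\left(e^{i\varphi}\mathcal K_1+e^{-i\varphi}\mathcal K_2\right)u_0=0. \tag{3.3}$$

Let $Z$ be the Hermitian tridiagonal matrix of order $\ell$ with diagonal entries $c$ and superdiagonal entries $\frac d2e^{i\psi}$. Its eigenvalues are $c+d\cos(j\pi/(\ell+1))$, $1\le j\le\ell$, so $I<Z<\gamma I$. Except in the first and the last row, $Z$ multiplies the vector $(q^j)_{j=0}^{\ell-1}$ by

$$h=c+d\,(\cos\psi\cosh\tau-i\sin\psi\sinh\tau),$$

and $\bar Z$ multiplies it by $\bar h$. We have

$$-\operatorname{Im}(e^{-i\varphi}h)=c\sin\varphi+d\,(\sin\varphi\cosh\tau\cos\psi+\cos\varphi\sinh\tau\sin\psi).$$

As a function of $\psi$, the second term has the amplitude $d(\sin^2\varphi+\sinh^2\tau)^{1/2}$, which equals $c\sin\varphi$ by (3.2). We can therefore choose $\psi$ so that $h$ is a real multiple of $e^{i\varphi}$.

Let $X$ be the direct sum of $\ell$ copies of the complexification of $X_0$, regarded as a real space. Let $\mathcal K$ and $\hat{\mathcal K}$ be the real parts of the Hermitian forms

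$$Z\otimes\mathcal K_1+\bar Z\otimes\mathcal K_2\qquad\text{and}\qquad I\otimes(\mathcal K_1+\mathcal K_2).$$

If $R$ is nonsingular, the real part of $R^*R\otimes\mathcal K_j$ is isomorphic to a direct sum of copies of $\mathcal K_j$. Hence $\mathcal K$, $\hat{\mathcal K}$, $\mathcal K-\hat{\mathcal K}$ and $\gamma\hat{\mathcal K}-\mathcal K$ are members.

Put $u=(q^ju_0)_{j=0}^{\ell-1}$. By (3.3), $f=\mathcal Ku$ vanishes outside the blocks $0$ and $\ell-1$. All reference operators are block diagonal with equal blocks, and $\mathcal K$ is block tridiagonal. After $k$ rounds, every available vector $v$ therefore vanishes in the blocks $k+1,\dots,\ell-k-2$. It follows that

$$\frac{\|v-u\|^2}{\|u\|^2}\ge\frac{\sum_{j=k+1}^{\ell-k-2}q^{2j}}{\sum_{j=0}^{\ell-1}q^{2j}}.$$

The right-hand side tends to $q^{2k+2}$ as $\ell\to\infty$. □

Next we construct an iteration with the factor (3.1). It is convenient to formulate it for a system

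$$(\omega_1H_1+\omega_2H_2)\,u=g,\qquad\omega_1=\bar\omega_2=e^{i\theta},\quad0\le\theta<\pi/2, \tag{3.4}$$

with Hermitian matrices satisfying $0<\hat H_j\le H_j\le\gamma\hat H_j$. Let $q=q(\gamma,1/\cos\theta)=e^{-\tau}$ and

$$E_j=\frac1d\left(cI-\hat H_j^{-1}H_j\right),\qquad\beta_1=\bar\beta_2=\frac{qd}{c}\,(\cosh\tau+i\tan\theta\sinh\tau).$$

Starting from $x_j^0=w_j^0=0$, compute for $k=0,1,\dots$ and $j=1,2$

$$\begin{aligned}\Big[\sum_j\omega_j(c-d\beta_j)\hat H_j\Big]u^k&=g+d\sum_j\omega_j\hat H_jw_j^k,\\ x_j^{k+1}&=(1-\beta_j^2)\,u^k-\beta_jw_j^k+\beta_jE_jx_j^k,\\ w_j^{k+1}&=E_jx_j^{k+1}-\beta_jx_j^k.\end{aligned} \tag{3.5}$$

**Lemma 3.2.** *The iteration (3.5) is well defined, and with $\hat H=\hat H_1+\hat H_2$,*

$$\|u^k-u\|_{\hat H}\le2\sqrt\gamma\;q^{k-1}\|u\|_{\hat H}.$$

*Proof.* From (3.2), $2q\cosh\tau=1+q^2$ and $2q\sinh\tau=1-q^2$ we obtain

$$|\beta_j|=q,\qquad\beta_j-q^2\bar\beta_j=\frac{(1-q^4)\,d\,\omega_j}{2c\cos\theta},\qquad\sigma:=\operatorname{Re}\left[\omega_j(c-d\beta_j)\right]=\frac{\gamma\cos\theta+dq\sqrt\gamma}{c}. \tag{3.6}$$

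The matrix in the first line of (3.5) has the Hermitian part $\sigma\hat H>0$, so it is nonsingular.

The values $u^k=x_j^k=u$, $w_j^k=(E_j-\beta_j)u$ form a fixed point. For the rest of the proof, let $u^k,x_j^k,w_j^k$ denote the deviations from it. They satisfy (3.5) with $g=0$. We write $(\cdot,\cdot)_j$ and $\|\cdot\|_j$ for the scalar product and the norm of $\hat H_j$, in which $E_j$ is a self-adjoint contraction.

Put $y_j=w_j^k+\beta_ju^k$ and $a_j=u^k-\beta_jy_j$. By (3.6),

$$\|a_j\|_j^2-q^2\|w_j^k\|_j^2=(1-q^4)\|u^k\|_j^2-2\operatorname{Re}\left[(\beta_j-q^2\bar\beta_j)(y_j,u^k)_j\right]=\frac{1-q^4}{c\cos\theta}\operatorname{Re}\left[\omega_j(cu^k-dy_j,u^k)_j\right].$$

The first line of (3.5) says that $\sum_j\omega_j\hat H_j(cu^k-dy_j)=0$. Hence

$$\sum_j\|a_j\|_j^2=q^2\sum_j\|w_j^k\|_j^2. \tag{3.7}$$

The second line says that $a_j=x_j^{k+1}-\beta_jE_jx_j^k$. When we compare this with the third line, the mixed terms cancel because $E_j$ is self-adjoint. With $D_j(x)=\|x\|_j^2-\|E_jx\|_j^2\ge0$ we get

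$$\|w_j^{k+1}\|_j^2+D_j(x_j^{k+1})=\|a_j\|_j^2+q^2D_j(x_j^k). \tag{3.8}$$

By (3.7) and (3.8), the quantity $V_k=\sum_j\big[\|w_j^k\|_j^2+D_j(x_j^k)\big]$ satisfies $V_{k+1}=q^2V_k$. Its initial value is

$$V_0=\sum_j\left[(1+q^2)\|u\|_j^2-2\operatorname{Re}\beta_j\,(E_ju,u)_j\right]\le4\|u\|_{\hat H}^2.$$

Testing the first line of (3.5) with $u^k$ gives $\sigma\|u^k\|_{\hat H}\le d\,V_k^{1/2}$. Finally, $d/\sigma\le c/(q\sqrt\gamma)\le\sqrt\gamma/q$. □

**Theorem 3.3.** *Let $\mathfrak G$ be a compact or irreducible Galerkin class and let $\kappa_*<\kappa<\infty$. There is an involution $J\in\mathfrak A$ such that the following holds for every member, every $\gamma>1$ and every $k\ge1$.*

1. *Given a reference problem of quality $\gamma$, the iteration (3.5) is a span method which after $k$ rounds satisfies*
$$\|u^k-u\|\le2\sqrt\gamma\;q(\gamma,\kappa)^{k-1}\|u\|$$
*in the norm of $\mathcal P_J(\hat{\mathcal K})$.*
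2. *Given only a matrix $\hat{\mathcal P}$ with $\hat{\mathcal P}\le\mathcal P_J(\mathcal K)\le\gamma\hat{\mathcal P}$, the iteration can be run with one round and two applications of $\hat{\mathcal P}^{-1}$ per step, after one initial application, so that*
$$\|u^k-u\|_{\hat{\mathcal P}}\le4\sqrt\gamma\,\exp\left(-\frac{k-1}{2\kappa\sqrt\gamma}\right)\|u\|_{\hat{\mathcal P}}.$$

*Proof.* Let $\kappa=1/\cos\theta$. By Theorem 2.4 there is an involution $J$ which is $\theta'$-sectorial for all members, with $\theta'<\theta$. Write $J^T\mathcal K=\mathcal P_J+\mathcal N$. Then $\mathcal N$ is skew-symmetric and $\pm i\mathcal N\le\tan\theta'\,\mathcal P_J$. The matrices

$$H_1=\mathcal P_J-i\cot\theta\,\mathcal N,\qquad H_2=\bar H_1 \tag{3.9}$$

are thus positive definite, and $\mathcal Ku=f$ is equivalent to (3.4) with $g=2\cos\theta\,J^Tf$.

For (1), let $\hat H_j$ be the matrices (3.9) of $\hat{\mathcal K}$. Since (3.9) is linear in $\mathcal K$ and positive definite for all members, we have $\hat H_j\le H_j\le\gamma\hat H_j$. Now Lemma 3.2 applies, with $\hat H=2\mathcal P_J(\hat{\mathcal K})$. The vectors $u^k$ are real, and the vectors with $j=2$ are the conjugates of those with $j=1$. Apart from reference operators, a step only needs the products of $\mathcal K$ with the real and imaginary parts of $x_1^{k+1}$ and $Jx_1^{k+1}$.

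For (2), replace $\theta$ in (3.9) and in $g$ by the angle $\tilde\theta$ with $1/\cos\tilde\theta=2\kappa$. Then $\tan\tilde\theta\ge2\tan\theta$, so $\frac12\mathcal P_J\le H_j\le\frac32\mathcal P_J$. Lemma 3.2 applies with $\hat H_1=\hat H_2=\frac12\hat{\mathcal P}$ and with $3\gamma$ in place of $\gamma$. The first line of (3.5) becomes

$$\sigma u^k=\hat{\mathcal P}^{-1}g+d\operatorname{Re}(\omega_1w_1^k).$$

So the only solves within a step are those for the real and imaginary parts of $E_1x_1^{k+1}$. Finally,

$$-\log q(3\gamma,2\kappa)\ge\operatorname{arsinh}\frac1{\kappa\sqrt{3\gamma}}\ge\frac1{2\kappa\sqrt\gamma}.\qquad\square$$

Theorems 3.1 and 3.3 show that $q(\gamma,\kappa_*)$ is the infimum of the convergence factors per round that span methods can guarantee on the class. Applied to a family of classes, our results characterize robustness.

**Corollary 3.4.** *Let a compact or irreducible Galerkin class be given for each value of a set of parameters, and fix $\gamma>1$. The following statements are equivalent, where all constants are understood to be independent of the parameters and of the members.*

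1. *The numbers $\kappa_*$ are bounded.*
2. *There are involutions $J$, depending only on the parameters, for which $\mathcal P_J$ has a uniform bound.*
3. *There is $\kappa$ such that, for any two members $\mathcal K_1,\mathcal K_2$ of one class on the same space, some matrix $\mathcal P>0$ has the bound $\kappa$ for both $\mathcal K_1+\mathcal K_2$ and $2\mathcal K_1+\mathcal K_2$.*
4. *There is $k$ such that, for each class, some span method halves the error in some reference norm within $k$ rounds, for every reference problem of quality $\gamma$.*

*Proof.* Statements (1), (2) and (4) are equivalent by Theorems 2.4, 3.1 and 3.3. If (2) holds, then $\mathcal P_J(\mathcal K_1+\mathcal K_2)$ satisfies (3) with twice the bound. If (3) holds, take a relation (2.1) and put $f=\mathcal K_1u$. Since $|2+e^{-2i\vartheta}|\ge1$,

$$\|u\|_{\mathcal P}\le2\cos\vartheta\,\|f\|_{\mathcal P^{-1}}\le2\cos\vartheta\,\|(2\mathcal K_1+\mathcal K_2)u\|_{\mathcal P^{-1}}\le2\kappa\cos\vartheta\,\|u\|_{\mathcal P}.$$

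Hence $\kappa_*\le2\kappa$. □

No structure of $\mathcal P$ is assumed in statement (3). So if robust norms of any kind exist which tolerate a change of the blocks by a factor of two, then robust linear norms exist.

## 4. Application to systems assembled from given matrices.

Let $\mathfrak A=\mathbb R^{n\times n}$, and let the matrices $C_k$ in (1.1) be real and symmetric. Then

$$\mathcal P_J=\sum_k\tfrac12\left(J^TC_k+C_kJ\right)\otimes S_k$$

is assembled from the same matrices as $\mathcal K$.

Knowledge about the symmetric matrices $S_k$, such as semi-definiteness, bounds for coefficients, or Friedrichs and inverse inequalities, typically has the form

$$F_j(S):=\sum_{k=1}^rg_{jk}S_k\ge0\quad(j=1,\dots,m),\qquad\sum_jF_j(S)>0. \tag{4.1}$$

We assume that the real matrix $(g_{jk})$ has rank $r$ and that (4.1) has a solution. Let $\mathfrak G$ consist of all systems (1.1), of any size, that satisfy (4.1). It has the two closure properties of Definition 2.1. If its members are nonsingular, it is a compact Galerkin class, since we can normalize $\sum_jF_j(S)=I$ by a congruence.

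**Theorem 4.1.** *Let $0<\theta<\pi/2$ and $\varphi=\pi/2-\theta$. All members of $\mathfrak G$ are nonsingular and $\theta_*<\theta$ if and only if there are a real $n$-by-$n$ matrix $T$ and Hermitian $n$-by-$n$ matrices $W_j>0$ with*

$$e^{i\varphi}T^TC_k+e^{-i\varphi}C_kT=\sum_{j=1}^mg_{jk}W_j,\qquad k=1,\dots,r. \tag{4.2}$$

*In this case $\mathcal P_J$ with $J=\operatorname{sign}(T)$ has the bound $1/\cos\theta$ for all members.*

*Proof.* Denote the left-hand side of (4.2) by $h_k$, so that

$$2\operatorname{Re}\left[e^{i\varphi}\mathcal K(u,Tu)\right]=u^*\Big(\sum_kh_k\otimes S_k\Big)u.$$

If (4.2) holds, then $\sum_kh_k\otimes S_k=\sum_jW_j\otimes F_j(S)>0$. So all members are nonsingular, and the values $\mathcal K(u,Tu)$ lie in the interior of $\Sigma_\theta$. By compactness, $T$ is sectorial with a smaller angle. Now (2.3) gives $\theta_*<\theta$, and Lemma 2.3 gives the bound.

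Conversely, if the members are nonsingular and $\theta_*<\theta$, Theorem 2.4 provides $T$ with $\sum_kh_k\otimes S_k>0$ for all real solutions of (4.1). This extends to Hermitian solutions $S$, because $S\oplus\bar S$ is unitarily equivalent to a real solution.

By the rank condition, the right-hand sides of (4.2) with $W_j>0$ form an open convex cone. Suppose that $(h_k)$ lies outside it. Separation yields Hermitian matrices $G_k$, not all zero, with

$$F_j(G)\ge0\quad\text{for all }j,\qquad\sum_k\operatorname{tr}\left(h_kG_k^T\right)\le0.$$

Again by the rank condition, the kernel of $\sum_jF_j(G)$ is contained in the kernel of every $G_k$. Write $\sum_jF_j(G)=U^*U$ with $U\ne0$ of full row rank. Then $G_k=U^*S_kU$ for a Hermitian solution $S$ of (4.1). For the vector $u$ formed from the columns of $U$,

$$u^*\Big(\sum_kh_k\otimes S_k\Big)u=\sum_k\operatorname{tr}\left(h_kG_k^T\right)\le0,$$

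which is a contradiction. □

For fixed $\theta$, (4.2) is a semidefinite feasibility problem with $(m+1)n^2$ real unknowns. Bisection in $\theta$ gives $\kappa_*$, and a preconditioner with a bound as close to $\kappa_*$ as desired.

For two matrices there is a closed formula.

**Theorem 4.2.** *Assume that $\chi(\lambda)=\det(\lambda C_1+C_0)$ has no positive zero. Let $\delta$ be the smallest value of $|\arg\lambda|$ over its nonzero zeros, with $\delta=\pi$ if there are none. For the class of all systems $C_1\otimes K+C_0\otimes M$ with $K>0$ and $M>0$,*

$$\kappa_*=\frac1{\sin(\delta/2)}.$$

*For every member and every $\kappa>\kappa_*$ there is a preconditioner with the bound $\kappa$ of the form*

$$(W^T\otimes I)\,\operatorname{diag}\,(a_jK+b_jM)_{j=1}^n\,(W\otimes I),\qquad a_j,b_j\ge0. \tag{4.3}$$

*Here $W$, $a_j$ and $b_j$ depend on $K$ and $M$ only through bounds for the spectrum of $M^{-1}K$. If $C_0$ and $C_1$ are nonsingular, they can be chosen independently of $K$ and $M$.*

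*Proof.* Let $\mathcal K$ and $\mathcal K'$ be built from $K,M$ and $K',M'$, and let $z\notin(-\infty,0]$. The matrix $M+zM'$ is nonsingular. Triangularizing $(M+zM')^{-1}(K+zK')$, with eigenvalues $\lambda_j$, we find

$$\det(\mathcal K+z\mathcal K')=\det(M+zM')^n\prod_j\chi(\lambda_j).$$

Each $\lambda_j$ is a quotient $x^*(K+zK')x/x^*(M+zM')x$, so $\lambda_j\neq0$ and $|\arg\lambda_j|\le|\arg z|$. Hence the determinant can vanish only if $|\arg z|\ge\delta$. This shows that the members are nonsingular and that $2\theta_*\le\pi-\delta$.

For the reverse inequality, let $\lambda_0$ be a zero of $\chi$ with $|\arg\lambda_0|=\delta$, and let $\mu$ be an eigenvalue of $M^{-1}K$. For the pairs $(K,\epsilon M)$ and $(\epsilon K,M)$ the determinant vanishes at $z=(\mu-\epsilon\lambda_0)/(\lambda_0-\epsilon\mu)$, which tends to $\mu/\lambda_0$ as $\epsilon\to0$.

Now let the spectrum of $M^{-1}K$ lie in $[\mu_-,\mu_+]\subset(0,\infty)$ and let $0<\eta<1$. Apply Theorem 2.4 to the compact subclass defined by $\eta\mu_-M\le K\le\eta^{-1}\mu_+M$. This gives $\mathcal P_J=P_1\otimes K+P_0\otimes M$, where $\lambda P_1+P_0>0$ for $\lambda\in[\eta\mu_-,\eta^{-1}\mu_+]$. A congruence diagonalizes $P_0$ and $P_1$ simultaneously, which yields (4.3) with real coefficients.

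If $a_j$ or $b_j$ is negative, then on $[\mu_-,\mu_+]$ the negative term of $a_j\lambda+b_j$ is in modulus at most $\eta$ times the positive one. Dropping it and rescaling increases the bound by at most the factor $1/(1-\eta)$, and $\eta$ is arbitrary.

If $C_0$ and $C_1$ are nonsingular, use instead the compact class $K\ge0$, $M\ge0$, $K+M>0$. Its members are nonsingular, its angle is the same by continuity, and it yields $P_0>0$ and $P_1>0$. □

The pairs used for the lower bound exist on every given mesh. The existence of (4.3) can also be derived from the canonical form of a symmetric pencil; the case of a definite pencil underlies [13].

**Corollary 4.3.** *If $\chi\not\equiv0$ and its nonzero coefficients have the same sign, then $\kappa_*\le1/\sin(\pi/(2n))$.*

*Proof.* For $|\arg\lambda|<\pi/n$, the numbers $1,\lambda,\dots,\lambda^n$ lie in a common open half-plane. Hence $\delta\ge\pi/n$. □

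This applies to every nonsingular block tridiagonal system whose blocks are nonnegative combinations of $K$ and $M$, with alternating signs on the diagonal. Indeed, up to sign, the leading principal minors satisfy $\chi_j=p_j\chi_{j-1}+r_j^2\chi_{j-2}$ with polynomials $p_j,r_j$ that have nonnegative coefficients. For such systems, $n$ scalar second-order problems give a bound of order $n$ for all parameter values. This is the order obtained in [16] with nested Schur complements.

## 5. Two problems from optimal control.

First we allow variable weights in the problem of [15]:

$$\text{minimize}\quad\frac12\int_\Omega w(x)(y-y_d)^2\,dx+\frac12\int_\Omega\nu(x)u^2\,dx,$$

subject to a symmetric and coercive state equation with right-hand side $u$. Eliminating the control and then discretizing gives

$$\mathcal K=\begin{pmatrix}M_1&K\\K&-M_2\end{pmatrix},\qquad K>0,\quad M_1>0,\quad\rho_-M_1\le M_2\le\rho_+M_1. \tag{5.1}$$

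Here $M_1$ and $M_2$ are the mass matrices with the weights $w$ and $1/\nu$, and $0<\rho_-\le1/(w\nu)\le\rho_+$. Put

$$\Gamma=\rho_+/\rho_-,\qquad\mu=\tfrac12\left(\Gamma^{1/4}+\Gamma^{-1/4}\right),\qquad t=(\rho_-\rho_+)^{1/4}.$$

**Theorem 5.1.** *For the class of all systems (5.1), $\kappa_*=\sqrt{1+\mu^2}$. This bound is attained by*

$$\mathcal P=\frac1{\kappa_*}\begin{pmatrix}\mu M_1+t^{-1}K&\frac12(tM_1-t^{-1}M_2)\\ \frac12(tM_1-t^{-1}M_2)&\mu M_2+tK\end{pmatrix}. \tag{5.2}$$

*Proof.* Since the members are indefinite, $J=\pm I$ is never sectorial. All other involutions have the form

$$J=\begin{pmatrix}j_0&j_1\\j_2&-j_0\end{pmatrix},\qquad j_0^2+j_1j_2=1.$$

For scalars $K,M_1,M_2$, the matrix $J^T\mathcal K$ has the determinant $M_1M_2+K^2$, and its skew-symmetric part has the off-diagonal entries $\pm\frac12(j_1M_1+j_2M_2-2j_0K)$. Therefore $J$ is $\theta$-sectorial if and only if the symmetric part is positive definite and

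$$|j_1M_1+j_2M_2-2j_0K|\le2\sin\theta\,\sqrt{M_1M_2+K^2}. \tag{5.3}$$

Under (5.3) the symmetric part has a positive determinant whenever $M_1M_2+K^2>0$, so it suffices that its diagonal is positive.

Take $\tan\theta=\mu$ and $(j_0,j_1,j_2)=\cos\theta\,(\mu,t,t^{-1})$. The conditions hold for the three triples $(K,M_1,M_2)=(1,0,0)$, $(0,1,\rho_-)$ and $(0,1,\rho_+)$. Every member is a sum of Kronecker products of the corresponding three 2-by-2 matrices with positive semi-definite matrices, the first of which is $K>0$. So $J$ is $\theta$-sectorial for all members. By (2.3), $\tan\theta_*\le\mu$, and (2.6) is the matrix (5.2) with $\sqrt{1+\mu^2}$ in place of $\kappa_*$.

The class is irreducible, because the pencil formed by the first two of these 2-by-2 matrices has no real eigenvector. By Theorem 2.4, some involution satisfies (5.3) with $\theta=\theta_*$ for all scalar members, and by continuity for the three triples. The first triple gives $|j_0|\le\sin\theta_*$, so $j_1j_2\ge\cos^2\theta_*$. The other two give

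$$\sin\theta_*\ge\max_{\rho=\rho_\pm}\tfrac12\left|j_1\rho^{-1/2}+j_2\rho^{1/2}\right|\ge\mu\sqrt{j_1j_2}\ge\mu\cos\theta_*.\qquad\square$$

For $w=1$ and constant $\nu$ we have $\mu=1$ and $t=\nu^{-1/2}$, and (5.2) is the matrix $\mathcal P$ of (1.3) divided by $\sqrt2$. Its condition number bound $\sqrt2$ is known [18]. We now see that no superadditive rule does better.

If the multigrid preconditioner for $M+\sqrt\nu K$ has quality $\gamma$, the estimates of [15, Section 4] give $O(\gamma^{3/2})$ steps per digit of accuracy. Theorem 3.3 gives $O(\gamma^{1/2})$ asymptotically, and by Theorem 3.1 this order is optimal for span methods on the class. For variable weights, $\kappa_*$ grows like $\Gamma^{1/4}/2$. By Corollary 3.4, no span method is robust in $\Gamma$ on the class (5.1).

The second problem has $s$ species, of which possibly only some are controlled and only some are observed:

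$$\text{minimize}\quad\frac12\int_\Omega(y-y_d)^TQ\,(y-y_d)\,dx+\frac\nu2\int_\Omega u^2\,dx$$

subject to

$$-D\Delta y+Ry=b\,u\quad\text{in }\Omega,\qquad y=0\quad\text{on }\partial\Omega.$$

The state has $s$ components and the control is scalar. All coefficients are constant. We assume that $D$ is a positive diagonal matrix, $R$ is a possibly singular M-matrix, $b$ has nonnegative entries, and $Q$ is symmetric and positive semi-definite with nonnegative entries. The reduced optimality system is that of Theorem 4.2, with $n=2s$ and

$$C_1=\begin{pmatrix}0&D\\D&0\end{pmatrix},\qquad C_0=\begin{pmatrix}Q&R^T\\R&-\nu^{-1}bb^T\end{pmatrix}.$$

**Theorem 5.2.** *Under these assumptions,*

$$\kappa_*\le\frac1{\sin(\pi/(4s))}$$

*for all $D$, $R$, $b$, $Q$ and $\nu>0$, and this estimate is sharp. Every larger bound is achieved by a preconditioner (4.3), which consists of $2s$ scalar reaction-diffusion problems.*

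*Proof.* With $Z=\lambda D+R$ and its adjugate $\operatorname{adj}Z$, block elimination gives

$$(-1)^s\chi(\lambda)=(\det Z)^2+\nu^{-1}\,(\operatorname{adj}Z\;b)^TQ\,(\operatorname{adj}Z\;b).$$

Expand in the diagonal entries of $\lambda D$. The coefficients of $\det Z$ are nonnegative combinations of principal minors of $R$, and the leading one is $\det D>0$. The coefficients of the entries of $\operatorname{adj}Z$ are nonnegative combinations of entries of adjugates of principal submatrices of $R$. These submatrices are M-matrices, so their determinants and adjugates are nonnegative. Corollary 4.3 and Theorem 4.2 now apply.

For sharpness take $D=I$, $b=e_1$, $Q=e_se_s^T$, and let $R$ have the entries $-1$ on the subdiagonal and $0$ elsewhere. Then $(-1)^s\chi(\lambda)=\lambda^{2s}+\nu^{-1}$, so $\delta=\pi/(2s)$. □

## 6. Concluding remarks.

In [15], a second-order operator is used as a preconditioner for a mass matrix. Formula (2.6) explains this choice. The involution mixes state and adjoint state, and so moves the stiffness matrix into the diagonal blocks. Corollary 3.4 shows that, for compact or irreducible Galerkin classes, this mechanism is available whenever robustness with inexact blocks is possible.

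Some assumption of this kind is needed. For the systems (5.1) with $M_2=0$ and arbitrary $K,M_1>0$, Theorem 4.2 gives $\kappa_*=1$. However, (5.3) would require both $j_1=0$ and $|j_0|<1$, so no single involution serves the whole class. Here $J$ must depend on bounds for the spectrum of $M_1^{-1}K$.

The upper bounds hold for every admissible discretization. The lower bounds are worst-case statements over a class that contains all invariant subspaces, and they do not exclude better methods which exploit the geometry of a mesh or elliptic regularity. Products such as the Schur complement approximation of Pearson and Wathen [12] need not be superadditive, so Theorem 2.4 does not restrict their condition numbers. They are subject to Theorem 3.1 when they are built from a reference problem.

Finally, inf-sup conditions between different finite element spaces are covered only if they can be expressed by invariance under a finite-dimensional algebra. With three or more unrelated matrices $S_k$, the preconditioner $\mathcal P_J$ is a coupled positive definite system, for which a fast solver has to be supplied separately.

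## REFERENCES

[1] Z.-Z. Bai, M. Benzi, and F. Chen, *Modified HSS iteration methods for a class of complex symmetric linear systems*, Computing, 87 (2010), pp. 93–111.

[2] A.-S. Bonnet-Ben Dhia, P. Ciarlet, Jr., and C. M. Zwölf, *Time harmonic wave diffraction problems in materials with sign-shifting coefficients*, J. Comput. Appl. Math., 234 (2010), pp. 1912–1919.

[3] N. Cohen and I. Lewkowicz, *Convex invertible cones and the Lyapunov equation*, Linear Algebra Appl., 250 (1997), pp. 105–131.

[4] J. W. Helton, I. Klep, and S. McCullough, *The matricial relaxation of a linear matrix inequality*, Math. Program., 138 (2013), pp. 401–445.

[5] N. J. Higham, *Functions of Matrices: Theory and Computation*, SIAM, Philadelphia, 2008.

[6] Q. Hong, J. Kraus, M. Lymbery, and F. Philo, *A new practical framework for the stability analysis of perturbed saddle-point problems and applications*, Math. Comp., 92 (2023), pp. 607–634.

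[7] B. Hu and L. Lessard, *Dissipativity theory for Nesterov's accelerated method*, in Proc. Int. Conf. Mach. Learn., 2017, pp. 1549–1557.

[8] I. Klep, J. E. Pascoe, and J. Volčič, *Regular and positive noncommutative rational functions*, J. London Math. Soc., 95 (2017), pp. 613–632.

[9] F. Kubo and T. Ando, *Means of positive linear operators*, Math. Ann., 246 (1980), pp. 205–224.

[10] K.-A. Mardal and R. Winther, *Preconditioning discretizations of systems of partial differential equations*, Numer. Linear Algebra Appl., 18 (2011), pp. 1–40.

[11] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[12] J. W. Pearson and A. J. Wathen, *A new approximation of the Schur complement in preconditioners for PDE-constrained optimization*, Numer. Linear Algebra Appl., 19 (2012), pp. 816–829.

[13] E. Piersanti, J. J. Lee, T. Thompson, K.-A. Mardal, and M. E. Rognes, *Parameter robust preconditioning by congruence for multiple-network poroelasticity*, arXiv:2003.09641, 2020.

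[14] A. Salim, L. Condat, D. Kovalev, and P. Richtárik, *An optimal algorithm for strongly convex minimization under affine constraints*, in Proc. AISTATS, 2022; arXiv:2102.11079.

[15] J. Schöberl and W. Zulehner, *Symmetric indefinite preconditioners for saddle point problems with applications to PDE-constrained optimization problems*, SIAM J. Matrix Anal. Appl., 29 (2007), pp. 752–773.

[16] J. Sogn and W. Zulehner, *Schur complement preconditioners for multiple saddle point problems of block tridiagonal form with application to optimization problems*, IMA J. Numer. Anal., 39 (2019), pp. 1328–1359.

[17] J. Volčič, *Stable noncommutative polynomials and their determinantal representations*, SIAM J. Appl. Algebra Geom., 3 (2019), pp. 152–171.

[18] W. Zulehner, *Nonstandard norms and robust estimates for saddle point problems*, SIAM J. Matrix Anal. Appl., 32 (2011), pp. 536–560.
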